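# Additive Security Games: A Short Proof of the Structure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Clanin and Bhattacharya's characterization of Nash equilibria in additive security games with singleton schedules and multiple homogeneous resources. Once each player's budget is replaced by a threshold, every target becomes a separate $2\times2$ zero-sum game, which we solve explicitly. For distinct payoff parameters, we obtain the seven types of equilibria, their closed forms and feasibility conditions, and a corrected uniqueness theorem. Without distinctness, we compute the marginals of an equilibrium on $m$ targets in $O(m\log m)$ arithmetic operations. Under distinctness and a disjointness assumption, we also give a short proof that the defender's best equilibrium outcome can be maximized in pseudopolynomial time when each attacker payoff is chosen from two values.

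**Keywords:** Security games; Nash equilibrium; optimization.

**Subject Classification:** 91A68.

## 1. Introduction

Contests in which two opponents spread scarce resources over many sites go back at least to the Colonel Blotto game (Gross and Wagner, 1950). In a security game the sites are targets, which one player attacks and the other covers. The game is *additive* if each player's payoff is a sum over the attacked targets. Its strategies can then be described by marginal probabilities, as in the Stackelberg algorithms of Kiekintveld et al. (2009) for a single attacker resource.

For multiple attacker resources, Korzhyk et al. (2011) described best responses by thresholds and proved that Nash equilibria are interchangeable. Their quadratic-time algorithm follows an equilibrium through several kinds of phases while the defender's budget grows. Li et al. (2016) extended this method to Bayesian games, for which Conitzer (2026) lists polynomial-time solvability as open. Emadi and Bhattacharya (2020) gave a structural solution of zero-sum games with fully protective resources. Shi et al. (2018) studied a defender who can modify the payoffs of a single-resource attacker.

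The main result of Clanin and Bhattacharya (2022), cited below as CB, is a structure theorem for general-sum games with distinct parameters. It sorts the equilibria into seven types, gives closed forms and feasibility conditions for each, and leads to an $O(m^3)$ algorithm (CB, Theorem 1 and Sections 2.1–2.2). The proof compares pairs of targets across nine classes and then constructs and tests candidates type by type. The accompanying uniqueness results rely on a comparison lemma and the interchange theorem from earlier work.

Our proof never compares two classes of targets. We fix the two thresholds of Korzhyk et al. and examine one target at a time. After rescaling, the equilibrium conditions at that target describe a zero-sum game, although the whole game is not zero-sum. Its solution is a product of two intervals that move monotonically with the thresholds. The closest antecedent we know is the decision diagram in CB (Figure 1), which uses the thresholds to prune the search for one type.

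Our results are as follows.

1. We describe all equilibria by one formula, with no distinctness assumption (Theorem 1).
2. We prove CB's structure theorem under their distinctness assumption (Theorem 2).
3. We compute an equilibrium in $O(m\log m)$ arithmetic operations, with ties allowed (Theorem 3).
4. For distinct parameters, we determine when the equilibrium is unique (Theorem 4). CB's Lemmas 8 and 9 on this question fail as printed, so we prove a corrected statement and give counterexamples.
5. We reprove CB's pseudopolynomial optimization theorem, under their distinctness and disjointness assumptions (Theorem 5).

The only results from game theory that we use without proof are the minimax theorem for $2\times2$ games and, in Theorem 3, the existence of an equilibrium in a finite game. We do not revisit CB's results on Stackelberg equilibria or non-additive games.

### 1.1. Security Game Formulation

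The targets are $T=\{1,\dots,m\}$. The attacker selects $k_a$ of them and the defender selects $k_d$, where $1\le k_a,k_d<m$. An attack on target $i$ pays the attacker $u_i=U_a^u(i)$ if $i$ is uncovered and $\ell_i=U_a^c(i)$ if it is covered. The defender receives $U_d^u(i)$ or $U_d^c(i)$, respectively. We assume
$$a_i:=u_i-\ell_i>0,\qquad d_i:=U_d^c(i)-U_d^u(i)>0 .$$

We identify mixed strategies with their marginals $\alpha,\beta\in[0,1]^m$, which satisfy the *budgets*
$$\sum_i\alpha_i=k_a,\qquad \sum_i\beta_i=k_d. \tag{1}$$
All such vectors arise from mixed strategies, since the vertices of these two polytopes are the pure strategies. The expected outcomes are
$$v_a=\sum_i\alpha_i(u_i-a_i\beta_i),\qquad v_d=\sum_i\alpha_i\bigl(U_d^u(i)+d_i\beta_i\bigr).$$
A pair $(\alpha,\beta)$ is a *Nash equilibrium* if each vector is a best response to the other. Uniqueness always refers to marginals. We write $w^+=\max\{w,0\}$, and sums of sets are Minkowski sums.

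## 2. Results

### 2.1. Structural Analysis of Nash Equilibria

Let $H(w)$ be the set of maximizers of $z\mapsto wz$ on $[0,1]$. Thus $H(w)$ is $\{1\}$, $[0,1]$ or $\{0\}$ according as $w$ is positive, zero or negative. We begin with the threshold criterion of Korzhyk et al. (2011).

**Observation 1.** *A pair satisfying (1) is an equilibrium if and only if there are thresholds $x\in\mathbb R$ and $y\ge0$ such that, for all $i$,*
$$\alpha_i\in H(u_i-a_i\beta_i-x),\qquad \beta_i\in H(d_i\alpha_i-y). \tag{2}$$
*One may take $y=\min\{d_i\alpha_i:\beta_i>0\}$.*

*Proof.* Each player maximizes a linear form $\sum w_iz_i$ over $z\in[0,1]^m$ with $\sum z_i$ fixed. If $z_i\in H(w_i-c)$ for all $i$, then $z$ maximizes $\sum(w_i-c)z_i$ term by term, so it is optimal. Conversely, let $z$ be optimal and put $c=\min\{w_i:z_i>0\}$. Then $z_i=0$ whenever $w_i<c$. Also $z_i=1$ whenever $w_i>c$, since otherwise we could profitably move mass to $i$. ∎

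The thresholds $x,y$ are the constants $c_1,c_2$ of CB. The key step is to solve (2). Put
$$q_i(y)=\min\Bigl\{1,\frac{y}{d_i}\Bigr\},\qquad b_i(x)=\min\Bigl\{1,\frac{(u_i-x)^+}{a_i}\Bigr\},$$
and define the intervals
$$\begin{aligned}
A_i(x,y)&=q_i(y)\,H(u_i-x)+(1-q_i(y))\,H(\ell_i-x),\\
B_i(x,y)&=b_i(x)\,H(d_i-y)+(1-b_i(x))\,H(-y).
\end{aligned}$$

**Theorem 1.** *A pair satisfying (1) is an equilibrium with thresholds $(x,y)$ if and only if $\alpha_i\in A_i(x,y)$ and $\beta_i\in B_i(x,y)$ for every $i$.*

*Proof.* Fix $i$ and put $p=(u_i-x)/a_i$ and $q=y/d_i$. Condition (2) reads $\alpha_i\in H(p-\beta_i)$ and $\beta_i\in H(\alpha_i-q)$. This says that $(\alpha_i,\beta_i)$ is a saddle point of
$$f(\xi,\eta)=p\xi+q\eta-\xi\eta\qquad\text{on }[0,1]^2,$$
with $\xi$ maximizing and $\eta$ minimizing. By the minimax theorem (von Neumann, 1928), the saddle points are exactly the pairs in which $\xi$ maximizes $\min_\eta f$ and $\eta$ minimizes $\max_\xi f$.

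The function $\min_\eta f=p\xi-(\xi-q)^+$ has slope $p$ on $[0,q_i(y)]$ and slope $p-1$ afterwards. Its maximizers therefore form $q_i(y)H(p)+(1-q_i(y))H(p-1)=A_i(x,y)$.

The function $\max_\xi f=q\eta+(p-\eta)^+$ has slope $q-1$ on $[0,b_i(x)]$ and slope $q$ afterwards. Its minimizers therefore form $b_i(x)H(1-q)+(1-b_i(x))H(-q)=B_i(x,y)$. ∎

In words, $A_i(\cdot,y)$ steps down from $1$ to $q_i(y)$ at $x=\ell_i$, and then to $0$ at $x=u_i$. Likewise $B_i(x,\cdot)$ steps down from $1$ to $b_i(x)$ at $y=0$, and then to $0$ at $y=d_i$. Each jump is filled in. The following facts can be read off.

**Observation 2.**

*(a) The endpoints of $A_i$ are continuous and nondecreasing in $y$. Those of $B_i$ are continuous and nonincreasing in $x$.*

*(b) If $x<x'$, then $\min A_i(x,y)\ge\max A_i(x',y)$. If $y<y'$, then $\min B_i(x,y)\ge\max B_i(x,y')$.*

*(c) $A_i$ is a single point unless $x\in\{\ell_i,u_i\}$, and $B_i$ is a single point unless $y\in\{0,d_i\}$.*

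We turn to the classification, for which CB assume the following.

**Assumption 1.** The $2m$ numbers $\ell_i,u_i$ are distinct, and so are the $m$ numbers $d_i$.

Table 1 defines CB's partition $I_1,\dots,I_9$ of the targets. Each cell also records what (2) says about its members.

**Table 1.** The nine classes and their conditions.

| | $\alpha_i=0$ | $0<\alpha_i<1$ | $\alpha_i=1$ |
|---|---|---|---|
| $\beta_i=0$ | $I_1$: $u_i\le x$ | $I_2$: $u_i=x$, $\ d_i\alpha_i\le y$ | $I_3$: $u_i\ge x$, $\ d_i\le y$ |
| $0<\beta_i<1$ | $I_4$: $u_i-a_i\beta_i\le x$, $\ y=0$ | $I_5$: $\alpha_i=y/d_i$, $\ \beta_i=(u_i-x)/a_i$ | $I_6$: $u_i-a_i\beta_i\ge x$, $\ d_i=y$ |
| $\beta_i=1$ | $I_7$: $\ell_i\le x$, $\ y=0$ | $I_8$: $\ell_i=x$, $\ d_i\alpha_i\ge y$ | $I_9$: $\ell_i\ge x$, $\ d_i\ge y$ |

An equilibrium is of *Type II* if $I_4\cup I_7\ne\emptyset$, and of *Type I* otherwise. For Type I we always take $y>0$, as Observation 1 allows. A Type I equilibrium receives the letter A if $I_6=\emptyset$ and B otherwise. It receives the numeral i, ii or iii according as neither of $I_2,I_8$, only $I_2$, or only $I_8$ is nonempty.

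Write $r=|I_1|$, $s=|I_3|$, $t=|I_9|$, and
$$K_a=k_a-s-t-|I_6|,\qquad K_d=k_d-t-|I_8|,$$
$$D=\sum_{i\in I_5}\frac1{d_i},\qquad E=\sum_{i\in I_5}\frac1{a_i},\qquad F=\sum_{i\in I_5}\frac{u_i}{a_i}.$$
We use $j$ for an element of $I_2\cup I_8$ and $h$ for an element of $I_6$.

**Table 2.** Closed forms for Type I.

| Type | $x$ | $y$ | Attacker budget | Defender budget |
|---|---|---|---|---|
| I.A.i | $(F-K_d)/E$ | $K_a/D$ | holds | holds |
| I.A.ii | $u_j$ | free | $\alpha_j=K_a-yD$ | requires $F-xE=K_d$ |
| I.A.iii | $\ell_j$ | free | $\alpha_j=K_a-yD$ | requires $F-xE=K_d$ |
| I.B.i | free | $d_h$ | requires $yD=K_a$ | $\beta_h=K_d-F+xE$ |
| I.B.ii | $u_j$ | $d_h$ | $\alpha_j=K_a-yD$ | $\beta_h=K_d-F+xE$ |
| I.B.iii | $\ell_j$ | $d_h$ | $\alpha_j=K_a-yD$ | $\beta_h=K_d-F+xE$ |

If $I_5=\emptyset$, the profile in the first row is pure. That row is then replaced by the requirement $K_a=K_d=0$, with $x,y$ constrained only by Table 1.

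**Theorem 2 (structure theorem).** *Suppose Assumption 1 holds.*

*(i) Every equilibrium has exactly one of seven types: Type II or one of the six in Table 2. Moreover $|I_2\cup I_8|\le1$ and $|I_6|\le1$. In Type II, all targets lie in $I_1\cup I_4\cup I_7\cup I_8\cup I_9$.*

*(ii) In Type I, the subtype and $r,s,t$ determine the partition. Remove from $T$ first $I_1$ and then $I_2$ in increasing order of $u_i$; next $I_3$ and then $I_6$ in increasing order of $d_i$; next $I_9$ and then $I_8$ in decreasing order of $\ell_i$. What remains is $I_5$.*

*(iii) The equilibria with such a partition are exactly the profiles given by Table 2 and the $I_5$ cell of Table 1 that meet the following feasibility conditions: $y>0$, the coordinates designated as fractional lie in $(0,1)$, and the inequalities of Table 1 hold.*

*(iv) Let $S$ consist of the $k_a$ targets with largest $\ell_i$, and let $\lambda=\min_{i\in S}\ell_i$. A Type II equilibrium exists if and only if $k_d>k_a$ and $\sum_ib_i(\lambda)\le k_d$. In that case the Type II equilibria are the pairs satisfying (1) with $\alpha=\mathbf 1_S$ and $\beta_i\ge b_i(\lambda)$ for all $i$.*

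*(v) In every type,*
$$v_a=k_ax+\sum_i(u_i-a_i\beta_i-x)^+,\qquad v_d=k_dy+\sum_i\bigl[\alpha_iU_d^u(i)+(d_i\alpha_i-y)^+\bigr].\tag{3}$$

*Proof.* (i) A member of $I_2\cup I_8$ has a payoff equal to $x$, and a member of $I_6$ has $d_i=y$. Assumption 1 allows at most one of each, which leaves six subtypes. In Type II we have $y=0$, so (2) forces $\beta_i=1$ whenever $\alpha_i>0$. This last step does not need Assumption 1.

(ii) By (2), $\alpha_i>0$ implies $u_i\ge x$, and $\beta_i>0$ implies $d_i\ge y$. On $I_5$ we have $\ell_i<x$. Table 1 therefore shows that the three removal steps cut the remaining targets at $u_i=x$, at $d_i=y$ and at $\ell_i=x$, respectively.

(iii) Given the equalities of Table 1, the budgets (1) become
$$\alpha_j+yD=K_a,\qquad \beta_h+F-xE=K_d,$$
where absent terms are zero. If $j$ exists it fixes $x$, and if $h$ exists it fixes $y$. Table 2 solves these two equations for the remaining unknowns. The feasibility conditions say that the result has the given partition and satisfies the rest of (2).

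(iv) At $y=0$ we have $A_i=H(\ell_i-x)$ and $B_i=[b_i(x),1]$. At most one $\alpha_i$ is fractional, so none is, because $k_a$ is an integer. Hence $\alpha=\mathbf 1_S$, $x\le\lambda$, and $\beta_i\ge b_i(x)\ge b_i(\lambda)$. Conversely, every such pair is an equilibrium with thresholds $(\lambda,0)$. It has $\beta_i=1$ on $S$, so it is of Type II exactly when $k_d>k_a$. A suitable $\beta$ exists exactly when $\sum_i b_i(\lambda)\le k_d$.

(v) If $z\in H(w)$, then $zw=w^+$. Apply this to (2) and sum, using (1). ∎

**Example 1.** All six subtypes occur. Take $I_5=\{1,2\}$ and add targets $j$ and $h$ as the subtype requires, so that $m\le4$.

- Let $(\alpha_1,\alpha_2,\alpha_j)=(\frac16,\frac13,\frac12)$ if $j$ is present, and $(\alpha_1,\alpha_2)=(\frac13,\frac23)$ otherwise.
- Let $\beta_1=\beta_2=\beta_h=\frac13$ if $h$ is present, and $\beta_1=\beta_2=\frac12$ otherwise.

Put $k_a=1+|I_6|$, $k_d=1+|I_8|$, $d_i=1/\alpha_i$, $a_i=4^i$ and $u_i=300+a_i\beta_i$. Assumption 1 holds, and at $(x,y)=(300,1)$ every argument of $H$ in (2) vanishes. Type II occurs in Example 3 below.

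### 2.2. Computing Nash Equilibria

Theorem 1 removes the need to enumerate types. Write
$$A=\sum_iA_i=[A^-,A^+],\qquad B=\sum_iB_i=[B^-,B^+],$$
and call $(x,y)$ a *solution* if $k_a\in A(x,y)$ and $k_d\in B(x,y)$. The solutions are exactly the threshold pairs of equilibria, so one exists (Nash, 1951). A solution yields an equilibrium in $O(m)$ operations: start each coordinate at the left end of its interval and raise coordinates until (1) holds.

We find a solution by binary search on the thresholds, a standard device for problems with a single budget (see, for example, Brucker, 1984).

**Theorem 3.** *With or without Assumption 1, the marginals and expected outcomes of an equilibrium can be computed with $O(m\log m)$ arithmetic operations and comparisons.*

*Proof.* Sort the numbers $\ell_i,u_i$ and the numbers $d_i$. We show that, given a vertical or horizontal line, $O(m)$ operations either find a solution on it or exclude the line together with one of its sides.

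Fix $x$. The filled step function $B(x,\cdot)$ descends from $m$ to $0$, so it contains $k_d$ precisely on a nonempty interval $[y^-,y^+]$. Observation 2 gives three cases.

- If $A^-(x,y^-)>k_a$, no solution $(x',y')$ has $x'\le x$. Indeed, $y'\ge y^-$ gives $A^-(x',y')>k_a$, and $y'<y^-$ gives $B^-(x',y')>k_d$.
- If $A^+(x,y^+)<k_a$, no solution has $x'\ge x$, by the same argument with the inequalities reversed.
- Otherwise, by continuity, $k_a\in A(x,y)$ for some $y\in[y^-,y^+]$.

Now fix $y$ instead, and let $[x^-,x^+]$ be the interval on which $k_a\in A(\cdot,y)$.

- If $B^-(x^+,y)>k_d$, no solution $(x',y')$ has $y'\le y$. Indeed, $x'\le x^+$ gives $B^-(x',y')>k_d$, and $x'>x^+$ gives $A^+(x',y')<k_a$.
- If $B^+(x^-,y)<k_d$, no solution has $y'\ge y$, symmetrically.
- Otherwise continuity gives a solution on the line.

Along either line, $A^\pm$ and $B^\pm$ are piecewise affine with breakpoints in the sorted lists. Running sums therefore carry out each test in $O(m)$ operations.

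Run one binary search over the lines $x=\ell_i,u_i$ and another over the lines $y=0,d_i$. If neither finds a solution, all solutions lie in one known open cell of this grid. There $A$ is an affine function of $y$ alone, and $B$ is an affine function of $x$ alone. Solving two linear equations within the cell completes the search. ∎

Because ties are allowed, Theorem 3 includes fully protective resources, for which CB give an $O(m^2)$ bound.

### 2.3. Uniqueness and Multiplicity of Nash Equilibria

Theorem 2(iv) lists all equilibria when none is of Type I. The next theorem treats the remaining games. Its first step is a global form of a lemma of Korzhyk et al. (2011), which states that at each target two equilibria agree in $\alpha_i$ or in $\beta_i$.

**Theorem 4.** *Suppose Assumption 1 holds and a Type I equilibrium exists. Then one of the following holds.*

*(a) The equilibrium is unique and has type I.A.i, I.B.ii or I.B.iii.*

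*(b) The equilibria form a nondegenerate closed segment on which one player's strategy is constant. Its interior points all have the same type, which is I.A.ii, I.A.iii or I.B.i.*

*Proof.* We first show that two equilibria, not both of Type II, share $\alpha$ or share $\beta$. Let their thresholds be $(x,y)$ and $(x',y')$. If these pairs coincide, then $y>0$. At most one $A_i$ and at most one $B_i$ have positive length, so the budgets make the equilibria equal. Otherwise, after exchanging them if necessary, either $x<x'$ and $y\ge y'$, or $x\le x'$ and $y<y'$. Observation 2 gives $\alpha\ge\alpha'$ coordinatewise in the first case and $\beta\ge\beta'$ in the second. The budgets force equality.

If Type II occurs, then $k_d>k_a$. A Type I equilibrium covers only attacked targets, so it cannot have $\alpha=\mathbf 1_S$. Every Type II equilibrium must therefore share its $\beta$, and there is at most one. Thus any two equilibria share a strategy. It follows that all share $\alpha$ or all share $\beta$: if two differ in $\alpha$, a third with a different $\beta$ would have to share $\alpha$ with both.

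With one strategy fixed, the equilibrium conditions are linear in the other, so the equilibria form a compact convex set. A coordinate equal to $0$ or $1$ at a relative interior point is constant on the set. Hence all relative interior points have the same partition. If there is more than one equilibrium, this partition is of Type I and its row in Table 2 has a free parameter. The profile is affine in that parameter, which gives (b).

It remains to show that an equilibrium of type I.A.ii, I.A.iii or I.B.i is never the only one. Here $I_5\neq\emptyset$, since the budgets are integers, so perturbing the free parameter changes the profile. Only tight inequalities of Table 1 can block the perturbation.

In types I.A.ii and I.A.iii, the possible obstructions to moving $y$ are $d_j\alpha_j=y$, and $d_g=y$ for a single $g\in I_3\cup I_9$. Both directions are blocked only if both equalities hold and $(j,g)$ lies in $I_2\times I_9$ or $I_8\times I_3$. In these cases keep $\alpha$ and $y$, and slightly lower or raise $x$, respectively. Set $\beta_i=(u_i-x)/a_i$ on $I_5\cup\{j\}$ and let $\beta_g$ restore the budget. Then $j$ enters $I_5$ and $g$ enters $I_6$. The other inequalities involving $x$ were strict by Assumption 1, so we have a new equilibrium.

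In type I.B.i, both directions of $x$ are blocked only if $u_h-a_h\beta_h=x=u_g$ for some $g\in I_1$. In that case keep $\beta$ and $x$, and slightly lower $y$. Set $\alpha_i=y/d_i$ on $I_5\cup\{h\}$ and let $\alpha_g$ restore the budget. Then $h$ enters $I_5$ and $g$ enters $I_2$, and the other inequalities involving $y$ were strict. ∎

The endpoints of the segment can have other types, as the following games show. Both satisfy Assumption 1.

**Example 2.** Let $k_a=k_d=2$, $\ell=(1,5,6,16)$, $u=(10,14,15,17)$ and $d=(2,3,6,1)$. The equilibria are
$$\alpha=\bigl(\tfrac12,\tfrac13,\tfrac16,1\bigr),\qquad \beta=\Bigl(\tfrac{10-x}9,\tfrac{14-x}9,\tfrac{15-x}9,\tfrac{x-7}3\Bigr),\qquad 7\le x\le10,$$
with $y=1$. The type is I.A.i at $x=7$, I.A.ii at $x=10$, and I.B.i in between. So subtypes can coexist, a type I.A.i equilibrium need not be the only equilibrium, and a type I.A.ii equilibrium can be the only one of its type. This contradicts Lemma 8 of CB.

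**Example 3.** Let $k_a=1$, $k_d=2$, $\ell=(1,2,3)$, $u=(5,4,6)$ and $d=(1,2,3)$. For $0\le y\le\frac6{11}$, the pair
$$\alpha=\bigl(y,\tfrac y2,1-\tfrac{3y}2\bigr),\qquad \beta=\bigl(\tfrac12,\tfrac12,1\bigr)$$
is an equilibrium with $x=3$. It has Type II at $y=0$ and type I.A.iii otherwise. So Types I and II can coexist, contrary to Lemma 9 of CB.

## 3. Optimization of Defender Expected Utility

We now let the defender choose the attacker's payoffs, as in Problem 2 of CB. All data are rational, and the defender's own payoffs are fixed.

**Problem 1.** Choose $\ell_i\in\{\ell_i^-,\ell_i^+\}$ and $u_i\in\{u_i^-,u_i^+\}$ with $\ell_i<u_i$ for each $i$, so as to maximize the largest value of $v_d$ at a Nash equilibrium.

We call such choices *admissible* and assume that one exists.

**Assumption 2.** The intervals $[\ell_i^-,\ell_i^+]$ are pairwise disjoint, and so are the intervals $[u_i^-,u_i^+]$.

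Let $P$ be the set of candidate payoffs. Let $W$ be $\max P-\min P$ divided by the smallest gap between distinct elements of $P$. If the candidates are positive fractions with numerators and denominators at most $N$, then $W\le N^3$.

**Theorem 5.** *Suppose Assumption 2 holds and every admissible choice satisfies Assumption 1. Then Problem 1 can be solved in time polynomial in $W$ and the input length, and hence in pseudopolynomial time.*

*Proof.* Let $Z$ consist of $P$ and the midpoints of its gaps. Put $J_z=\{z\}$ for $z\in P$. For a midpoint $z$, let $J_z$ be the closed gap containing it.

*The form of an optimum.* Fix an optimal choice and an optimal equilibrium with thresholds $(x,y)$. Since $0<k_a<m$, we have $\min P\le x\le\max P$. With $\beta$ and $x$ held fixed, the pairs $(\alpha,y)$ satisfying (1) and (2) form a polytope on which $v_d$ is linear. We may therefore assume that $(\alpha,y)$ is a vertex. We claim that some $z\in Z$ satisfies
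$$x\in J_z,\qquad \alpha_i\in A_i(z,y)\ \text{ for all }i,\tag{4}$$
and that either $z$ is a midpoint or some $B_h(z,y)$ has positive length.

If $x\notin P$, take the midpoint of its gap. If $x\in P$ and some $B_h(x,y)$ has positive length, take $z=x$. In the remaining case, $x\in P$ and every $B_i(x,y)$ is a point. Then $y>0$, because $k_d<m$, and $b_i(x)=0$ whenever $d_i=y$. Near $y$, therefore, each $B_i(x,\cdot)$ is constant. Each $A_i(x,\cdot)$ is an affine function there, except for at most one target $j$ with $x\in\{\ell_j,u_j\}$.

If $\alpha_j$ were interior to $A_j(x,y)$, we could move $y$ both ways and let $\alpha_j$ restore the budget. This is impossible at a vertex. So $\alpha$ equals the value of $(A_i(\cdot,y))_i$ immediately to the left or right of $x$. There is a gap on that side, since $0<k_a<m$, and its midpoint proves the claim.

At a vertex we also have $y=d_i\alpha_i$ for some $i$, since otherwise $y$ alone could move both ways. Hence either $y\in\{0,d_1,\dots,d_m\}$, or $z$ is a midpoint and $\alpha_i=y/d_i\in(0,1)$. In the latter case the nondecreasing function $A(z,\cdot)$ increases strictly at $y$, so $y$ is the unique root of $A(z,y)=k_a$.

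*Enumeration.* Try every $z\in Z$. By Assumption 2, at most two targets have a candidate interval containing $z$. Try all their admissible payoffs. If $z\in P$, also try every target $h$ with all its admissible payoffs.

The signs of all $u_i-z$ and $\ell_i-z$ are now known, and hence so are the functions $A_i(z,\cdot)$. Try the at most $m+2$ values of $y$ identified above. Discard the case if $k_a\notin A(z,y)$, or if $z\in P$ and $B_h(z,y)$ is a point. At most one $A_i(z,y)$ has positive length, so (1) and (4) determine $\alpha$, and then (3) determines $v_d$.

For $x\in J_z$ we have $A_i(z,y)\subseteq A_i(x,y)$. By Theorem 1, this value of $v_d$ is therefore attained if the remaining payoffs can be chosen so that $k_d\in B(x,y)$ for some $x\in J_z$. The optimum is among the cases that pass this test.

*The test.* By Observation 2(a), we must decide whether some choice gives $k_d\in\sum_iC_i$, where
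$$C_i=\bigl[\min B_i(\max J_z,y),\ \max B_i(\min J_z,y)\bigr].$$
Both endpoints of $C_i$ have the form $b_i(p)$ with $p\in P$, so $C_i$ is a point or has length at least $1/W$. If $z$ is a midpoint, a one-point $C_i$ is $\{0\}$ or $\{1\}$, because $b_i$ decreases strictly wherever it is fractional. If $z\in P$, then $C_h$ has length at least $1/W$, and we number $h$ first.

Let $R_k\subseteq[0,m]$ be the union of the sets $C_1+\dots+C_k$ over the remaining admissible choices. Each $R_k$ is a union of integers and of closed intervals of length at least $1/W$. It therefore has at most $mW+m+1$ components. We obtain $R_{k+1}$ from $R_k$ by adding each of the at most four possible intervals $C_{k+1}$ and merging overlaps. All endpoints are sums of at most $m$ numbers $b_i(p)$, so they have polynomial length. Finally, test whether $k_d\in R_m$, and recover the payoffs by backtracking. ∎

**Remark 1.** CB reduce the corresponding step to Subset Sum on fractions such as $u_i/a_i$. That reduction alone does not give a pseudopolynomial bound, since Subset Sum on rationals is strongly NP-complete (Wojtczak, 2018). Passing to a vertex lets us work with intervals whose lengths are bounded below. Merging them is akin to the sparsification used in approximating Subset Sum (Kellerer et al., 2003; Bringmann and Nakos, 2021).

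## 4. Conclusion

For fixed thresholds, an additive security game with singleton schedules splits into one $2\times2$ zero-sum game per target. The monotonicity of the resulting intervals gives a binary-search algorithm. Under Assumption 1, the seven types record whether a threshold is pinned by a particular target or by $y=0$, and the same intervals describe the whole equilibrium set.

Two questions are left for future work:

- Does Theorem 5 remain true without Assumption 2?
- Is there a comparable target-by-target solution when the attacker has several Bayesian types, each with its own threshold?
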